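# A Short Proof of Nearly-Linear Time Recovery for Graph-Structured Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hegde, Indyk, and Schmidt showed that vectors in the weighted graph model can be recovered from noisy linear observations in nearly-linear time. We give a short, self-contained proof of this result with a simpler algorithm. Each iteration takes a gradient step and solves one prize-collecting Steiner forest problem, so no head or tail projections are needed. For the forest problem, we grow moats on the two directions of each edge separately. This keeps the approximation guarantee and makes dynamic edge splitting unnecessary. The graph-dependent cost of an iteration drops from $O(|E|\log^3 d)$ to $O(|E|\log d)$.

## 1. Introduction

In sparse recovery, we estimate a vector $\beta\in\mathbb R^d$ from observations
$$y=X\beta+e,\tag{1}$$
where $X\in\mathbb R^{n\times d}$ is known and $e$ is arbitrary noise. Fewer observations are needed when the support of $\beta$ is structured. In the *weighted graph model* (WGM) of Hegde, Indyk, and Schmidt (2015), the support lies on a few light trees in a graph $G=(V,E)$. Their main result, Theorem 12 of that paper, is that such vectors can be recovered in nearly-linear time under a restricted isometry property (RIP). We prove it in the following form, with definitions in Section 2.

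**Theorem 1.** *Suppose that $\beta$ is in the $(G,s,g,B)$-WGM, and that $X$ has the model-RIP with $\delta=1/300$ for the $(G,2s,\max(g,2),2B)$-WGM. Given $y$ as in (1) and any integer $t\ge1$, Algorithm 2 returns a vector $\widehat\beta$ in the $(G,5s,g,5B)$-WGM with*
$$\|\beta-\widehat\beta\|\le 12\cdot2^{-t}\|\beta\|+255\|e\|.$$
*It takes time $O(t\,(T_X+|E|\log d))$, where $T_X$ is the time to multiply a vector by $X$ or $X^T$. In particular, $\|\beta-\widehat\beta\|\le267\|e\|$ once $t\ge\log_2(\|\beta\|/\|e\|)$.*

The output model and the error guarantee are those of the original theorem. We obtain them with a different algorithm, and make no claim about the iterates of the original algorithm, Graph-CoSaMP. The original statement has $g$ in place of $\max(g,2)$. This matters only for $g=1$, where the correction is necessary (Section 3).

The original proof has three layers: a fast algorithm for the prize-collecting Steiner forest (PCSF) problem, head and tail projections built from it by Lagrangian binary search, and the recovery framework of (Hegde et al., 2014) with a boosted head projection. Two changes remove most of this work.

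1. **One-sided growth.** In the Goemans-Williamson (GW) scheme, both endpoints pay for an edge. Its rate of payment changes whenever either side stops or resumes growing. Tracking these changes is what requires edge splitting and a bit-precision analysis. We let each cluster pay only for its outgoing arcs. These all tighten at the same rate, so an ordinary mergeable heap suffices.

2. **No projections.** The PCSF guarantee has the same coefficient on the uncollected prize on both sides. Hence the noise outside the true and the computed supports cancels. One PCSF call per iteration then controls both the error and the size of the support.

### 1.1. Related work

To our knowledge, no simpler proof of the theorem has appeared. Later algorithms for graph-structured sparsity retain head and tail projections (Chen & Zhou, 2016; Zhou et al., 2019).

Our outer loop is a form of iterative hard thresholding (Blumensath & Davies, 2009). Its closest predecessor is the algorithm of Xu and Fan (2019) for gradient-sparse signals. From them we take the idea of an approximate proximal step with a geometrically decreasing penalty, together with the cancellation above. We add a stopping rule that enforces the output model without knowledge of $\|e\|$.

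Our PCSF algorithm modifies the scheme of Goemans and Williamson (1995), in the unrooted form and with the strong pruning of Johnson et al. (2000). Stopping at $g$ active clusters is from (Hegde et al., 2015). The degree count in Lemma 4 is the usual one; see (Feofiloff et al., 2010). Earlier nearly-linear implementations for general graphs split edges (Cole et al., 2001; Hegde et al., 2015).

Directed duals go back to Edmonds (1967) and Wong (1984), and their implementation with heaps to Tarjan (1977). More recently they have been used for prize-collecting walks (Dezfuli et al., 2021) and for the integrality gap of the bidirected cut relaxation (Byrka et al., 2024; Paschmanns & Traub, 2026). We have not seen them used to avoid edge splitting.

## 2. Preliminaries

Let $G=(V,E)$ have node set $V=[d]$ and edge weights $w\ge0$, and let $1\le g\le s\le d$. A *$g$-forest* is a forest in $G$ with at most $g$ trees. We identify a forest $F$ with its node set when convenient, and put $\overline F=V\setminus F$. Functions on edges or nodes extend to forests by summation. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. Vector norms are Euclidean. Arithmetic operations take unit time, and $T_X\ge\max(n,d)$.

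A vector is in the **$(G,s,g,B)$-WGM** if it is supported on a $g$-forest with at most $s$ nodes and weight at most $B$. Requiring exactly $g$ trees gives the same vectors, since we can delete edges and add single nodes.

The matrix $X$ has the **model-RIP** with constant $\delta$ if every $x$ in the model satisfies
$$(1-\delta)\|x\|^2\le\|Xx\|^2\le(1+\delta)\|x\|^2 .$$
Equivalently, for every support $S$ in the model, the column submatrix $X_S$ satisfies $\|X_S^TX_S-I\|\le\delta$ in operator norm.

## 3. The weighted graph model

Much as in (Hegde et al., 2015), we combine weight and size into one edge cost,
$$c(uv)=\frac{w(uv)}{B}+\frac1{s-g/2}.\tag{2}$$
(If $B=0$, delete the edges of positive weight and omit the first term.) A **block** is any set of nodes contained in a subgraph with cost less than $1$ and at most $k=\max(1,\lfloor g/2\rfloor)$ components. Counting edges gives three facts.

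- **(F1)** *A vector in the $(G,s,g,B)$-WGM is supported on a $g$-forest of cost at most $2$.* If its forest has more than $s-g$ edges, delete edges until $s-g$ remain. There are still at most $g$ trees.
- **(F2)** *A $g$-forest of cost at most $5$ is a support in the $(G,5s,g,5B)$-WGM.* It has weight at most $5B$ and at most $5(s-g/2)+g\le5s$ nodes.
- **(F3)** *The union of two blocks is a support in the $(G,2s,\max(g,2),2B)$-WGM.* It lies in a forest of cost less than $2$ with at most $2k\le\max(g,2)\le g+1$ trees. This forest has weight at most $2B$ and at most $2s-g-1$ edges, hence at most $2s$ nodes.

Forests of any cost can be split into blocks by the standard device of cutting a tour, which also appears in (Hegde et al., 2015).

**Lemma 2.** *The nodes of a $g$-forest $F$ can be partitioned into at most $2c(F)+3$ blocks.*

*Proof.* Since $g\le3k$, we can divide $F$ into three forests $F_1,F_2,F_3$ with at most $k$ trees each. Walk around the trees of $F_i$ one after another, using each edge twice and jumping between trees for free. Label each node with the cost walked before its first visit. The labels lie in $[0,2c(F_i)]$. For each integer $j$, the nodes with labels in $[j,j+1)$ lie on at most $k$ walks of total cost less than $1$, so they form a block. Thus $F_i$ needs at most $2c(F_i)+1$ blocks. ∎

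**The case $g=1$.** The RIP for single trees does not suffice for any algorithm. Let $G$ be a path with more than $m$ nodes, and let the columns of $X$ cycle through the $m$ standard basis vectors of $\mathbb R^m$. Then $X$ is an exact isometry on every tree with at most $m$ nodes. But columns $1$ and $m+1$ are equal, so two different $1$-sparse vectors give the same observations. The framework of (Hegde et al., 2014) excludes this example by assuming the RIP for sums of model vectors.

## 4. The prize-collecting Steiner forest problem

In this section, the edge costs $c\ge0$ and node prizes $\pi\ge0$ are arbitrary.

**Theorem 3.** *In time $O(d+|E|\log d)$, Algorithm 1 finds a $g$-forest $F$ such that every $g$-forest $F^*$ satisfies*
$$c(F)+2\pi(\overline F)\le2c(F^*)+2\pi(\overline{F^*}).\tag{3}$$

### 4.1. Algorithm

We maintain a partition of $V$ into *clusters*, each active or inactive, and a forest $H$ consisting of a spanning tree of each cluster. Every cluster $S$ ever formed has a value $z_S$, initially zero. Sums over $S$ range over all these clusters, any two of which are nested or disjoint.

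An edge $uv$ gives two arcs, $(u,v)$ and $(v,u)$. The arc $(u,v)$ *leaves* $S$ if $u\in S$ and $v\notin S$. For every arc $(u,v)$ and every cluster $C$, we maintain
$$\sum_{S:\ (u,v)\text{ leaves }S}z_S\le c(uv),\qquad\qquad\sum_{S\subseteq C}z_S\le\pi(C).\tag{4}$$
The *slack* of an arc or cluster is the gap in its inequality.

> **Algorithm 1.** PCSF$(G,c,\pi,g)$
>
> 1. Make each node an active cluster, and let $H$ have no edges.
> 2. While more than $g$ clusters are active, raise $z_C$ at unit rate for all active $C$ until one of the following events applies, possibly at once. Process one such event.
>    - An active cluster has slack zero: *deactivate* it.
>    - An arc $(u,v)$ leaving an active cluster has slack zero: add $uv$ to $H$, and *merge* the clusters of $u$ and $v$ into a new active cluster.
> 3. In each active cluster, find a nonempty subtree $T$ of $H$ maximizing $2\pi(T)-c(T)$. Return the union $F$ of these subtrees.

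A merged cluster starts with the sum of the slacks of its two parts, so (4) is preserved. There are at most $d$ merges and $d$ deactivations. Each event lowers the number of active clusters by zero or one, so exactly $g$ are active at the end.

### 4.2. Analysis

Let $\tau$ be the total duration of the growth in Step 2, and let $Z=\sum_Sz_S$. We compare both sides of (3) with $Z-g\tau$.

**Lemma 4.** *The output satisfies $c(F)+2\pi(\overline F)\le2(Z-g\tau)$.*

*Proof.* By Step 3, it suffices to prove the bound for some forest $F_0$ consisting of one nonempty subtree of $H$ in each final active cluster. Call a cluster *dead* if it was deactivated at some point. Start with the $g$ trees spanning the final active clusters. While some dead cluster has exactly one forest edge crossing its boundary, delete its nodes. Let $F_0$ be the result.

These deletions keep each tree connected. Every merge involves an active cluster, so by induction each active cluster contains a node that has never been in a dead cluster. Hence $F_0$ has $g$ nonempty trees, and none of them lies inside a dead cluster.

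Let $\deg(S)$ count the edges of $F_0$ with exactly one endpoint in $S$. Each edge of $H$ has an arc of slack zero, so $c(F_0)\le\sum_S\deg(S)z_S$. The set $\overline{F_0}$ is a union of dead clusters. The maximal ones are disjoint and have slack zero, so $\pi(\overline{F_0})\le\sum_{S\subseteq\overline{F_0}}z_S$. Therefore
$$c(F_0)+2\pi(\overline{F_0})\le2Z+\sum_{S\text{ meets }F_0}(\deg(S)-2)\,z_S.\tag{5}$$

Fix a moment of the growth, and contract in $F_0$ each current cluster that meets it. Two intersecting subtrees of $H$ intersect in a subtree, so the result is again a forest with $g$ trees. Thus $\deg(S)-2$ sums to $-2g$ over these clusters. An inactive one cannot have degree $1$, by the deletions, or degree $0$, since it contains no tree of $F_0$. So the sum over the active ones is at most $-2g$. Integrating over time shows that the last sum in (5) is at most $-2g\tau$. ∎

Under (4), an edge may be paid for twice, once from each end. This does not weaken the lower bound, because a rooted forest uses only one direction of each edge.

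**Lemma 5.** *Every $g$-forest $F^*$ satisfies $Z-g\tau\le c(F^*)+\pi(\overline{F^*})$.*

*Proof.* Choose a root in each tree of $F^*$ and direct its edges toward the root. The clusters containing a given root contribute at most $\tau$ to $Z$, since at most one of them grows at a time. The clusters disjoint from $F^*$ contribute at most $\pi(\overline{F^*})$, by (4) for the maximal ones. Every other cluster contains a node of $F^*$ but not its root, so an arc of the directed forest leaves it. By (4) for these arcs, such clusters contribute at most $c(F^*)$. ∎

Lemmas 4 and 5 give (3).

### 4.3. Running time

Each current cluster stores its own slack and a heap of its outgoing arcs, keyed by slack. All these numbers fall at rate $1$ if the cluster is active, and are constant otherwise. So we keep a time stamp and update them by a common shift whenever the cluster is accessed. Leftist heaps with keys stored as differences support find-min, delete-min, meld, and such a shift in $O(\log d)$ time (Tarjan, 1983, Chapter 3).

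A global heap holds, for each active cluster, the time at which its first number reaches zero. We repeatedly process the earliest entry. If it is an arc that now lies inside its cluster, we discard the arc. Otherwise it is an event of Step 2. For a merge, we meld the two heaps, add the two cluster slacks, and relabel the nodes of the smaller cluster. There are at most $2|E|$ discards and $2d$ events, and each node is relabeled at most $\log_2d$ times. The total time is $O((d+|E|)\log d)$, which is $O(|E|\log d)$ if no node is isolated.

Isolated nodes need no heap: such a node $v$ is deactivated at time $\pi(v)$ and affects nothing else. If there are any, run the growth on the other nodes until no cluster is active. The number of active clusters in $G$ then has $d$ known drops. Linear-time selection finds the $(d-g)$-th, where Step 2 stops.

For Step 3, root each tree. The best value of a subtree with top node $v$ is
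$$f(v)=2\pi(v)+\sum_{u\text{ child of }v}\max\{0,\ f(u)-c(uv)\},$$
so this step takes linear time. This proves Theorem 3. ∎

## 5. Sparse recovery with the WGM

### 5.1. Algorithm

We use the costs (2) and halve a scale parameter $\lambda$ in every iteration. If the forest becomes too expensive, we stop. The analysis shows that this happens only after $\lambda$ has reached the noise level.

> **Algorithm 2.** Forest-IHT$(y,X,G,s,g,B,t)$
>
> 1. Set $x\leftarrow0$ and $\lambda\leftarrow\|y\|$. If $y=0$, return $x$.
> 2. Repeat $t$ times:
>    - $b\leftarrow x+X^T(y-Xx)$.
>    - $F\leftarrow$ PCSF$(G,c,\pi,g)$, with prizes $\pi(v)=b_v^2/\lambda^2$.
>    - If $c(F)>5$, return $x$.
>    - $x\leftarrow b_F$ and $\lambda\leftarrow\lambda/2$.
> 3. Return $x$.

### 5.2. Analysis

Assume the hypotheses of Theorem 1. By (F1), $\beta$ is supported on a $g$-forest $F^*$ with $c(F^*)\le2$. By construction, $x$ is always supported on a $g$-forest of cost at most $5$. Fix an iteration, let $x$ and $\lambda$ denote the values at its start, and put
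$$h=b-\beta,\qquad\eta=\tfrac1{60}\|\beta-x\|+2\|e\|.$$
We first bound the perturbation $h$ on forests of any cost.

**Lemma 6.** *Every $g$-forest $F'$ satisfies $\|h_{F'}\|^2\le(2c(F')+3)\,\eta^2$.*

*Proof.* With $r=\beta-x$, we have $h=(X^TX-I)r+X^Te$. By Lemma 2, the support of $r$ can be partitioned into at most $7+13=20$ blocks $Q$. Let $P$ be any block. By (F3), the RIP applies to each $P\cup Q$, so
$$\|h_P\|\le\delta\sum_Q\|r_Q\|+\sqrt{1+\delta}\,\|e\|\le\sqrt{20}\,\delta\|r\|+2\|e\|\le\eta.$$
Now partition $F'$ by Lemma 2 and add the squares. ∎

**Lemma 7.** *The forest $F$ computed in this iteration has the following properties.*

*(a) If $\eta\le\lambda/6$, then $c(F)\le5$.*

*(b) If $c(F)\le5$, then $\|\beta-b_F\|\le2\lambda+9\eta$.*

*Proof.* In (3), the prizes outside $F\cup F^*$ cancel, leaving $c(F)+2\pi(F^*\setminus F)\le4+2\pi(F\setminus F^*)$. Since $b=h$ outside $F^*$, Lemma 6 gives
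$$c(F)+\frac{2\|b_{F^*\setminus F}\|^2}{\lambda^2}\le4+(4c(F)+6)\frac{\eta^2}{\lambda^2}.\tag{6}$$

For (a), inequality (6) yields $c(F)\le4+(4c(F)+6)/36$, that is, $c(F)\le150/32<5$.

For (b), it yields $\|b_{F^*\setminus F}\|^2\le2\lambda^2+13\eta^2$. Lemma 6 also gives $\|h_{F\cup F^*}\|^2\le20\eta^2$. Since $b_F-\beta=h_{F\cup F^*}-b_{F^*\setminus F}$, we conclude that
$$\|\beta-b_F\|\le\sqrt{20}\,\eta+\sqrt2\,\lambda+\sqrt{13}\,\eta\le2\lambda+9\eta.\qquad∎$$

*Proof of Theorem 1.* The output is in the $(G,5s,g,5B)$-WGM by (F2). Each iteration needs two matrix-vector products and one PCSF call, so Theorem 3 gives the running time. For the error, we show that the algorithm maintains
$$\|\beta-x\|\le6\lambda+30\|e\|.\tag{7}$$
This holds initially, because the RIP gives $\|\beta\|\le2\|X\beta\|\le2\|y\|+2\|e\|$. The same bound settles the case $y=0$.

Suppose that (7) holds at the start of an iteration. Then $\eta\le\lambda/10+\tfrac52\|e\|$, and there are two cases.

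- If $c(F)\le5$, Lemma 7(b) gives $\|\beta-b_F\|\le3\lambda+30\|e\|$. This is (7) for the new $x$ and $\lambda$.
- If $c(F)>5$, Lemma 7(a) gives $\lambda/6<\lambda/10+\tfrac52\|e\|$, so $6\lambda<225\|e\|$. By (7), the returned vector has error at most $255\|e\|$.

If the second case never occurs, the final scale is $\lambda=2^{-t}\|y\|\le2^{-t}(2\|\beta\|+\|e\|)$. Then (7) bounds the error by $12\cdot2^{-t}\|\beta\|+36\|e\|$. ∎

### 5.3. Sample complexity

The sample bound of (Hegde et al., 2015) carries over by their counting argument. Suppose that the weights and $B$ are integers, and that at most $\rho\ge1$ edges of any one weight meet at a node. A forest in the $(G,2s,\max(g,2),2B)$-WGM is determined by:

- its at most $\max(g,2)$ roots;
- its shape as an ordered forest, with at most $4^{2s}$ choices;
- its sequence of edge weights, with at most $\binom{2B+2s}{2s}$ choices;
- one index in $[\rho]$ for each edge.

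Hence the number $N$ of such forests satisfies
$$s+\log N=O\Big(s\big(\log\rho+\log(2+B/s)\big)+g\log\frac dg\Big).$$
For fixed $\delta$ and any $N$ supports of size at most $2s$, a matrix with i.i.d. $\mathcal N(0,1/n)$ entries has the model-RIP with probability at least $1-\exp(-s)$ once $n$ exceeds a constant multiple of $s+\log N$ (Baraniuk et al., 2010; see Fact 6 in Hegde et al., 2014). So this many Gaussian observations suffice for Theorem 1.
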